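\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bG}{\mathbb G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\de}{\mathrm de}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ym}{Y^{\min}}
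\allowdisplaybreaks

\begin{document}
\title{Singular BSDE Systems in Optimal Liquidation with Regime Switching:\\
Trading Halts, Infinite Activity and a Threshold for Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fu, Shi and Xu proved existence and uniqueness for a system of BSDEs with jumps and singular terminal values that describes optimal liquidation under regime switching. They assume quadratic costs, bounded coefficients and a finite jump measure. We treat convex, regime-dependent nonlinearities and $\sigma$-finite jump measures. This covers power costs, dark pools of infinite activity, and regimes in which the exchange is closed. If the nonlinearity of each regime is comparable, up to a dilation, with a deterministic time-independent one, then a nonnegative solution exists if and only if a Keller--Osserman type condition holds in every regime, and it is unique. Without comparability, uniqueness can fail even for bounded coefficients. For the nonlinearity $(1+y)\log^m(1+y)/\eta$ with $m>1$ and a finite jump measure, it holds for all predictable $\eta$ with values in $[\eta_\star,\eta^\star]$ if and only if $\eta^\star/\eta_\star\le m$.
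\end{abstract}

{\bf AMS Subject Classification:} 93E20, 60H10, 91G80

{\bf Keywords:} optimal liquidation, singular terminal values, regime switching, dark pools, non-uniqueness

\section{Introduction and overview}
Fix $p>1$ and $x_0>0$. Our starting point is the problem of minimizing
\begin{equation}\label{cost}
J(\xi,\beta)=\E\left[\int_0^T\Big(\eta^{\alpha_{t-}}_t|\xi_t|^p+\lambda^{\alpha_{t-}}_t|X_t|^p+\int_\cE\gamma_t^{\alpha_{t-}}(e)|\beta_t(e)|^p\,\nu(\de)\Big)\dd t\right]
\end{equation}
subject to
\begin{equation}\label{state}
X_t=x_0-\int_0^t\xi_s\dd s-\int_0^t\!\!\int_\cE\beta_s(e)\,N(\mathrm ds,\de),\qquad X_T=0 .
\end{equation}
An investor sells $x_0$ shares. She trades at rate $\xi$ on an exchange with price impact $\eta$, as in Almgren and Chriss \cite{AC}. She also places orders $\beta$ in a dark pool with adverse selection cost $\gamma$; see \cite{GHS,KS}. These orders are filled at the atoms of a Poisson random measure $N$ with intensity $\nu$. The Markov chain $\alpha$, with generator $Q=(q^{ij})$ on $\cM=\{1,\dots,\ell\}$, is the market regime. We allow $\nu(\cE)=\infty$. We also allow $\eta^i=\infty$, which means that the exchange is closed in regime $i$.

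The problem leads to a system of backward stochastic differential equations (BSDEs) of the form
\begin{equation}\label{BSDE}
\left\{\begin{aligned}
-\mathrm dY^i_t={}&\Big(\lambda^i_t-g^i_t(Y^i_t)-\int_\cE\varphi^i_t\big(e,Y^i_{t-}+\Psi^i_t(e)\big)\,\nu(\de)+\sum_{j=1}^\ell q^{ij}Y^j_t\Big)\dd t\\
&-(Z^i_t)^\top\mathrm dW_t-\int_\cE\Psi^i_t(e)\,\widetilde N(\mathrm dt,\de),\\
\lim_{t\nearrow T}Y^i_t={}&+\infty,\qquad i\in\cM .
\end{aligned}\right.
\end{equation}
We study \eqref{BSDE} for general convex $g$ and $\varphi$. The control problem corresponds to
\begin{equation}\label{power}
g^i_t(y)=\sup_{v\ge0}\big(pvy-\eta^i_tv^p\big),\qquad
\varphi^i_t(e,y)=\sup_{0\le b\le1}\big(y-y(1-b)^p-\gamma^i_t(e)b^p\big),
\end{equation}
where $\infty\cdot0=0$. For $p=2$ and $y>0$ these functions are $y^2/\eta^i_t$ and $y^2/(\gamma^i_t(e)+y)$.

The closest earlier work is Fu, Shi and Xu \cite{FSX}, who introduced the system. They prove that it has exactly one positive solution when $p=2$, $\nu(\cE)<\infty$, and $\eta,1/\eta,\lambda,\gamma$ are bounded \cite[Theorems 3.2 and 4.2]{FSX}. Fu, Ruf, Shi and Xu \cite{FRSX} obtain a matrix-valued counterpart, again with bounded coefficients and finite activity. In both papers the exchange is always open and the solution explodes like $(T-t)^{-1}$. Regime switching on an infinite horizon is considered in \cite{CFX}.

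For scalar equations, minimal solutions were constructed by penalization in \cite{Pop,AJK,KP}. Kruse and Popier \cite{KP} allow a $\sigma$-finite jump measure, for drivers that decrease at least like a power of $y$. Uniqueness for power drivers is proved by Graewe, Horst and S\'er\'e \cite{GHS} and, for certain unbounded coefficients, by Horst and Xia \cite{HX}. Graewe and Popier \cite{GP} consider the Brownian equation with nonlinearity $g(y)/\eta_t$, where $\int^\infty\mathrm dy/g(y)<\infty$ and $\eta,1/\eta$ are bounded. They construct a minimal solution, in particular for $g(y)=(1+y)\log^m(1+y)$ with $m>1$. For uniqueness they require $g$ to be smooth and convex and $\eta$ to be an It\^o process with bounded coefficients; see also the statement in \cite[Section 1]{AKP}.

Our results are expressed through the \emph{total absorption}
\[
F^i_t(y):=g^i_t(y)+\int_\cE\varphi^i_t(e,y)\,\nu(\de).
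\]
The first contribution is a complete answer to the question of well-posedness when each $F^i_t$ is comparable, up to a dilation, with a deterministic function $\bar F^i$ (Assumptions \ref{ass1} and \ref{ass2}). Then \eqref{BSDE} has a nonnegative solution if and only if
\begin{equation}\label{KO}
\int_1^\infty\frac{\mathrm dy}{y+\bar F^i(y)}<\infty
\end{equation}
for every $i\in\cM$ (Theorem \ref{thm:existence}). The solution is unique (Theorem \ref{thm:uniqueness}), and in the case \eqref{power} it solves the control problem (Theorem \ref{thm:verification}). The existence and uniqueness theorems of \cite{FSX} are a special case with $\bar F^i(y)=y^2$. No relation between the functions $\bar F^i$ is needed, so the components may explode at different and non-polynomial rates. In a regime with a closed exchange, \eqref{KO} says how active the dark pool must be for liquidation to have finite cost.

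The second contribution concerns nonlinearities $g(y)/\eta^i_t$ with $\eta_\star\le\eta^i\le\eta^\star$, for which comparability can fail if $g$ grows slowly. Suppose that $\nu$ is finite, that $g$ is convex and satisfies \eqref{KO}, and that $e^{-x}g(e^x)$ is convex and $C^1$ for large $x$. Theorem \ref{thm:threshold} gives a necessary and sufficient condition on $g$ and $\eta^\star/\eta_\star$ for uniqueness to hold for all such $\eta$. For $g(y)=(1+y)\log^m(1+y)$ the condition is
\[
\eta^\star/\eta_\star\le m .
\]
Above this threshold, a coefficient with a single jump produces a continuum of solutions. Thus the regularity of $\eta$ in \cite{GP} cannot be dropped in general, and for this class of $g$ we determine exactly when it can. Proposition \ref{prop:dark} shows that uniqueness can also fail in the quadratic dark pool model if Assumption \ref{ass2} is weakened slightly. Our theorems do not cover the matrix equation of \cite{FRSX}, the unbounded impact coefficients of \cite{HX}, or regular coefficients above the threshold.

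Several ideas are borrowed. Existence is proved by penalization, as in \cite{Pop,AJK,KP,FSX}. Upper bounds come from shifting the singularity in time, as in \cite{Pop,GHS}. The comparison principle is an $L^1$ version of those in \cite{HSX,FSX}. For uniqueness we replace the verification argument of \cite{GHS,FSX} by a convexity argument that Marcus and V\'eron \cite{MV1,MV2} used for large solutions of elliptic equations. Concavity of the driver is also used by Lise and Touzi \cite{LT}, for BSDEs whose explosion is caused by the variable $Z$. A different kind of non-uniqueness for logarithmic absorption, due to growth at spatial infinity, appears in \cite{SV}.

Section \ref{sec:bounded} deals with bounded terminal values, and Section \ref{sec:existence} with the existence criterion. Section \ref{sec:control} solves the control problem and proves uniqueness. The threshold and the counterexamples are in Section \ref{sec:threshold}. The appendix proves the comparison principle.

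\subsection*{Notation}
{\bf Driving processes.} $W$ is a Brownian motion. $N$ is a Poisson random measure with compensator $\nu(\de)\dd t$, where $\nu$ is a $\sigma$-finite measure on a Borel subset $\cE$ of a Euclidean space, and $\widetilde N$ is the compensated measure. The chain $\alpha$ starts at $i_0$. We take $W$, $N$ and $\alpha$ independent.

{\bf Filtrations.} $\mathbb F$ and $\bG=(\cG_t)$ are the augmented filtrations of $(W,N,\alpha)$ and $(W,N)$. Except for trading strategies, everything refers to $\bG$. Every $\bG$-local martingale starting at zero is a sum of integrals with respect to $W$ and $\widetilde N$ \cite[Theorem III.4.34]{JS}. (The marks can be relabelled so that $\nu$ is a L\'evy measure.)

{\bf Spaces.} $\cC$ is the set of convex functions $\chi:\R\to[0,\infty)$ that vanish on $(-\infty,0]$. They are nondecreasing and satisfy
\begin{equation}\label{convex}
\chi(x)+\chi(y)\le\chi(x+y),\qquad k\chi(y)\le\chi(ky),\qquad x,y\ge0,\ k\ge1 .
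\end{equation}
For an interval $I=[t_0,t_1]$ or $[t_0,t_1)$, let $\cS(I)$ be the space of c\`adl\`ag adapted $\R^\ell$-valued processes such that, on compact subintervals,
\[
\mathrm dY^i_t=\mu^i_t[Y]\dd t+(Z^i_t)^\top\mathrm dW_t+\int_\cE\Psi^i_t(e)\,\widetilde N(\mathrm dt,\de).
\]
Here the drift $\mu[Y]$ is pathwise integrable and the last two terms are local martingales. The process $Y$ determines $(\mu[Y],Z,\Psi)$, and almost surely it does not jump at a given deterministic time. We write
\[
\widehat Y^i_t(e):=Y^i_{t-}+\Psi^i_t(e).
\]
At each atom $(t,e)$ of $N$ we have $\widehat Y_t(e)=Y_t$. A predictable set that almost surely contains no atom is $\bP\otimes\mathrm dt\otimes\nu$-null. Hence $U\le Y$ implies $\widehat U\le\widehat Y$ a.e.

{\bf Convention.} Inequalities and limits of vectors are componentwise. A scalar in place of a vector stands for the vector with $\ell$ equal entries, which $Q$ maps to zero.

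The first assumption holds in the whole paper. The second is imposed only where stated.

\begin{ass}\label{ass1}
The processes $\lambda^i\ge0$ are predictable and $\E\int_0^t\lambda^i_s\dd s<\infty$ for all $t<T$. For each $y$, the maps $g^i_t(y)$ and $\varphi^i_t(e,y)$ are predictable, jointly with $e$. As functions of $y$ they belong to $\cC$, and $\varphi^i_t(e,\cdot)$ is $1$-Lipschitz. Finally, $F^\star(y):=\sup_{i,t,\omega}F^i_t(y)<\infty$ for each $y$.
\end{ass}

\begin{ass}\label{ass2}
There are $\bar F^1,\dots,\bar F^\ell\in\cC$ and $K\ge1$ such that, for all $i,t,\omega$ and $y\ge0$,
\[
K\bar F^i(y/K)-Ky\le F^i_t(y)\le K^{-1}\bar F^i(Ky)+Ky .
\]
\end{ass}

\begin{remark}\label{rem:examples}
In (1) and (2) we take \eqref{power} with $p=2$.

(1) In the setting of \cite{FSX}, $y^2/\eta^\star\le F^i_t(y)\le y^2/\eta_\star+\nu(\cE)y$. Both assumptions and \eqref{KO} hold with $\bar F^i(y)=y^2$ for $y\ge0$.

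(2) Let $\bar\eta^i\in(0,\infty]$ and $\bar\gamma^i:\cE\to[0,\infty]$ be deterministic, with $\int_\cE(1+\bar\gamma^i)^{-1}\dd\nu<\infty$. Suppose that $\bar\eta^i/K\le\eta^i_t\le K\bar\eta^i$ and $\bar\gamma^i/K\le\gamma^i_t\le K\bar\gamma^i$. Then Assumption \ref{ass2} holds with
\begin{equation}\label{Fbar}
\bar F^i(y)=\frac{y^2}{\bar\eta^i}+\int_\cE\frac{y^2}{\bar\gamma^i+y}\dd\nu=\frac{y^2}{\bar\eta^i}+y\int_0^\infty\frac{\nu(\bar\gamma^i\le xy)}{(1+x)^2}\dd x .
\end{equation}
Now let the exchange be closed in regime $i$. If $\nu$ is finite, \eqref{KO} fails. If $\nu(\bar\gamma^i\le y)$ is of order $\log^my$ for large $y$, with $m>0$, then $\bar F^i(y)$ is of order $y\log^my$, and \eqref{KO} holds exactly when $m>1$.

(3) Suppose that for some $k,C>1$ and all large $y$ we have $\bar F^i(ky)\ge2k\bar F^i(y)$ and $C^{-1}\bar F^i(y)\le F^i_t(y)\le C\bar F^i(y)$. Then Assumption \ref{ass2} holds. For large $y$ take $K=k^n$ with $2^n\ge C$. For bounded $y$ the terms $\pm Ky$ suffice once $K$ is enlarged, which \eqref{convex} permits.
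\end{remark}

\section{The BSDE system with bounded terminal values}\label{sec:bounded}
For $Y\in\cS(I)$ put
\[
A^i_t[Y]:=g^i_t(Y^i_t)+\int_\cE\varphi^i_t\big(e,\widehat Y^i_t(e)\big)\,\nu(\de)-(QY_t)^i\in(-\infty,\infty].
\]
We call $Y$ a \emph{subsolution} if $\mu[Y]\ge A[Y]-\lambda$ a.e., and a \emph{supersolution} if $\mu[Y]\le A[Y]-\lambda$ a.e. If both hold, $Y$ \emph{solves the equation} on $I$. We call $\lambda$ the source and mention it only when it is replaced by another process. A subsolution remains one when the source is increased. For deterministic $y$ we have $A^i_t[y]=F^i_t(y^i_t)-(Qy_t)^i$, so deterministic barriers depend only on the total absorption.

\begin{proposition}\label{prop:comparison}
Let $U$ be a subsolution and $Y$ a supersolution on $[t_0,t_1)$ with the same source. If each $(U^i-Y^i)^+$ is of class (D) on $[t_0,t_1)$ and tends to zero a.s.\ as $t\nearrow t_1$, then $U\le Y$. This remains true if $g$ and $\varphi$ are only nondecreasing in $y$ instead of convex.
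\end{proposition}

The proof is in the appendix.

\begin{remark}
We say ``by comparison'' when we apply Proposition \ref{prop:comparison} in one of two situations. In both, $U$ is c\`adl\`ag and of class (D) on $[t_0,t_1]$. Either $Y$ has the same properties and $U_{t_1}\le Y_{t_1}$, or $Y\ge0$ and $Y_t\to\infty$ as $t\nearrow t_1$.
\end{remark}

\begin{lemma}\label{lem:bounded}
Let $t_1\le T$, let the source $\lambda$ be bounded, and let $\zeta\ge0$ be a bounded $\cG_{t_1}$-measurable vector. There is a unique bounded $Y$ that solves the equation on $[0,t_1]$ with $Y_{t_1}=\zeta$. It is nonnegative.
\end{lemma}
\begin{proof}
Let $C=\|\zeta\|_\infty+T\|\lambda\|_\infty$, and replace $y$ by $y\wedge C$ in $g$ and $\varphi$. By convexity, the truncated functions have Lipschitz constants at most $g^i_t(C+1)$ and $\vartheta(e)=1\wedge\varphi^i_t(e,C+1)$. Since $\int\vartheta^2\dd\nu\le\int\vartheta\dd\nu\le F^\star(C+1)$, the truncated driver is uniformly Lipschitz in $(y,\psi)\in\R^\ell\times L^2(\nu;\R^\ell)$. A BSDE with such a driver and square integrable data has a unique square integrable solution $Y$; see \cite[Lemma 2.4]{TL} or \cite[Theorem 2.1]{BBP}.

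For the truncated equation, $0$ is a subsolution and $\|\zeta\|_\infty+(t_1-t)\|\lambda\|_\infty$ is a supersolution. By comparison $0\le Y\le C$, and so $0\le\widehat Y\le C$. The truncation is therefore inactive. Uniqueness follows by comparison.
\end{proof}

For $L\in\mathbb N$, let $Y^L$ be the process given by Lemma \ref{lem:bounded} for $t_1=T$, $\zeta=L$ and source $\lambda\wedge L$. By comparison it increases with $L$. The next lemma allows us to pass to the limit.

\begin{lemma}\label{lem:limit}
Let $t<T$. Let $0\le U^1\le U^2\le\cdots$ be bounded processes that solve the equation on $[0,t]$ with bounded nonnegative sources $\lambda^{(n)}\nearrow\lambda$. If they are dominated by one process of class (D), then $U=\lim_nU^n$ solves the equation on $[0,t]$.
\end{lemma}
\begin{proof}
The processes $H^n:=A[U^n]+QU^n$ are bounded, nonnegative and increasing in $n$. The martingale part $M^n$ of $U^n$ is bounded, so
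\[
\E\int_0^tH^n_s\dd s=\E\Big[U^n_t-U^n_0+\int_0^t(\lambda^{(n)}_s+QU^n_s)\dd s\Big].
\]
The right-hand side is bounded in $n$. By monotone convergence $H^n$, and hence $\mu[U^n]$, converges in $L^1(\bP\otimes\mathrm ds)$. Thus $M^n_t$ converges in $L^1$. By Doob's inequality, $M^n$ converges to a martingale uniformly in probability. The representation theorem gives $U\in\cS([0,t])$.

At each atom $(s,e)$ of $N$ we have $\widehat U^n_s(e)=U^n_s\nearrow U_s=\widehat U_s(e)$. So $\widehat U^n\nearrow\widehat U$ a.e., and monotone convergence yields $H^n\nearrow A[U]+QU$. Hence $\mu[U]=A[U]-\lambda$.
\end{proof}

\section{The existence criterion for the BSDE system}\label{sec:existence}
\begin{definition}\label{def:solution}
A solution of \eqref{BSDE} is a nonnegative process $Y\in\cS([0,T))$ such that
\begin{itemize}
\item $Y$ solves the equation on $[0,T)$;
\item $Y$ is of class (D) on $[0,t]$ for each $t<T$;
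\item $\lim_{t\nearrow T}Y^i_t=+\infty$ a.s.\ for each $i\in\cM$.
\end{itemize}
\end{definition}
Every positive solution in the sense of \cite[Definition 3.1]{FSX} is a solution in this sense.

\begin{theorem}\label{thm:existence}
Under Assumptions \ref{ass1} and \ref{ass2}, the system \eqref{BSDE} has a solution if and only if \eqref{KO} holds for every $i\in\cM$. Every solution is strictly positive. If $\lambda$ is bounded, then on each interval $[0,t]$ with $t<T$ the processes $Y$ and $\Psi$ are bounded, and $Z$ and $\Psi$ are square integrable.
\end{theorem}

The construction uses only the following condition, which will also be available in Section \ref{sec:threshold}. There are $y_0>0$ and a continuous function $F_\star:[y_0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{coercive}
F^i_t\ge F_\star\ \text{ on }[y_0,\infty)\text{ for all }i,t,\omega,\qquad s_0:=\int_{y_0}^\infty\frac{\mathrm dy}{F_\star(y)}<\infty .
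\end{equation}
For $s>0$ define $\Theta(s)\ge y_0$ by $\int_{\Theta(s)}^\infty\mathrm dy/F_\star(y)=s\wedge s_0$. For $t\le t_1$ put $\Lambda^{t_1}_t:=\E\big[\int_t^{t_1}\sum_j\lambda^j_s\dd s\mid\cG_t\big]$.

\begin{lemma}\label{lem:upper}
Assume \eqref{coercive} and let $t_1<T$. Every subsolution $U$ of class (D) on $[0,t_1]$ satisfies $U_t\le\Theta(t_1-t)+\Lambda^{t_1}_t$ for $t<t_1$.
\end{lemma}
\begin{proof}
Call the right-hand side $Y$. Both $Y_t$ and $\widehat Y_t$ are at least $\Theta(t_1-t)$, and $QY=0$. Hence
\[
\mu^i_t[Y]\le F_\star(\Theta(t_1-t))-\lambda^i_t\le A^i_t[Y]-\lambda^i_t .
\]
Since $Y_t\to\infty$ as $t\nearrow t_1$, the claim follows by comparison.
\end{proof}

\begin{proposition}\label{prop:minimal}
Assume \eqref{coercive}. Then $\Ym:=\lim_LY^L$ is a solution of \eqref{BSDE}. If $Y\ge0$ is a supersolution on some $[t_0,T)$ and $Y_t\to\infty$ as $t\nearrow T$, then $Y\ge\Ym$ on $[t_0,T)$.
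\end{proposition}
\begin{proof}
Let $t<t_1<T$. By Lemma \ref{lem:upper}, the $Y^L$ are dominated on $[0,t]$ by a process of class (D). By Lemma \ref{lem:limit}, $\Ym$ solves the equation there. Moreover, $\liminf_{t\nearrow T}\Ym_t\ge Y^L_{T-}=L$ for every $L$. Finally, $Y\ge Y^L$ by comparison.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:existence}]
{\bf Sufficiency.} The ratio $\bar F^i(y)/y$ is nondecreasing, and by \eqref{KO} it tends to infinity. Hence $\int^\infty\mathrm dy/\bar F^i(y)<\infty$, and $F^i_t(y)\ge\frac12\bar F^i(y/K)$ for large $y$. So \eqref{coercive} holds with $F_\star(y)=\frac12\min_i\bar F^i(y/K)$, and Proposition \ref{prop:minimal} applies.

{\bf Necessity.} Suppose that \eqref{KO} fails for some $i$. Put $H(y)=K^{-1}\bar F^i(Ky)+(K-q^{ii})y$, so that $\int_1^\infty\mathrm dy/H(y)=\infty$. Let $z^L>0$ solve $z'=H(z)$ with $z(T)=L$. The vector with $i$-th entry $z^L$ and all other entries zero is a subsolution with zero source, because $q^{ji}\ge0$ for $j\neq i$. Thus $Y^{L,i}\ge z^L$. Since $\int_{z^L(t)}^L\mathrm dy/H(y)=T-t$, we obtain
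\begin{equation}\label{infinite}
\lim_{L\to\infty}Y^{L,i}_t=\infty\qquad\text{for all }t<T.
\end{equation}
A solution would dominate every $Y^L$ by comparison, so there is none.

{\bf The remaining claims.} We have $F^i_t(y)\le F^\star(1)y$ on $[0,1]$. So $e^{-F^\star(1)(T-t)}$ is a subsolution, and it bounds every solution from below. If $\lambda$ is bounded, Lemma \ref{lem:upper} shows that $Y$ is bounded on $[0,t]$. Then so are $\widehat Y$, $\Psi$ and $\mu[Y]$. The martingale part of $Y$ is therefore bounded, and $Z$ and $\Psi$ are square integrable.
\end{proof}

\section{Solution of the control problem \eqref{cost}--\eqref{state} and uniqueness for the BSDE system}\label{sec:control}

\subsection{The optimal liquidation strategy}
In this subsection $g$ and $\varphi$ are given by \eqref{power}, with predictable $\eta^i\in(0,\infty]$ and $\gamma^i\in[0,\infty]$. A pair $(\xi,\beta)$ is \emph{admissible} if it is $\mathbb F$-predictable, $\int_0^T(|\xi_t|+\int_\cE|\beta_t|\dd\nu)\dd t<\infty$ a.s., and $X_T=0$.

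Let $r=1/(p-1)$. For $y>0$ the suprema in \eqref{power} are attained at
\[
v^i_t(y)=\Big(\frac y{\eta^i_t}\Big)^r,\qquad b^i_t(e,y)=\frac{y^r}{y^r+\gamma^i_t(e)^r}.
\]
They do not change if $v$ and $b$ range over $\R$ and the $p$-th powers are taken of absolute values. Omitting $(i,t,e)$, we have $\varphi(y)=y\big(1-(1-b(y))^{p-1}\big)$. As $b$ is nondecreasing in $y$, this gives
\begin{equation}\label{bbound}
yb(y)\le(1\vee r)\varphi(y),\qquad b(y)\le b(1)+yb(y)\le(1\vee r)\big(\varphi(1)+\varphi(y)\big).
\end{equation}

\begin{theorem}\label{thm:verification}
Let Assumptions \ref{ass1} and \ref{ass2} hold for the data \eqref{power}. If \eqref{KO} holds for every $i$ and $Y=\Ym$, then the minimal cost is $Y^{i_0}_0x_0^p$. It is attained by the feedback strategy
\begin{equation}\label{feedback}
\xi^*_t=v^{\alpha_{t-}}_t\big(Y^{\alpha_{t-}}_{t-}\big)X_{t-},\qquad
\beta^*_t(e)=b^{\alpha_{t-}}_t\big(e,\widehat Y^{\alpha_{t-}}_t(e)\big)X_{t-}.
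\end{equation}
If \eqref{KO} fails for $i=i_0$, every admissible strategy has infinite cost.
\end{theorem}
\begin{proof}
{\bf Step 1: It\^o's formula.} Let $U\ge0$ solve the equation on $[0,t]$ with a source $\lambda'$. Let $(\xi,\beta)$ be a strategy on $[0,t]$ with $0\le X\le x_0$, and suppose that its accumulated cost and $\int_0^t\!\int_\cE\widehat U^{\alpha_{s-}}_s|\beta_s|\dd\nu\dd s$ are a.s.\ finite. Below, all coefficients are evaluated in the current regime. The processes $\alpha$ and $N$ have no common jumps, so the $\mathbb F$-drift of $U^\alpha$ is $g(U^\alpha)+\int\varphi(\widehat U^\alpha)\dd\nu-\lambda'$. Integration by parts gives
\begin{equation}\label{ito}
U^{\alpha_t}_tX_t^p+\int_0^t\Big(\eta|\xi|^p+\lambda'X^p+\int_\cE\gamma|\beta|^p\dd\nu\Big)\dd s=U^{i_0}_0x_0^p+\int_0^tH_s\dd s+M_t,
\end{equation}
where $M$ is a local martingale starting at zero and
\[
H=\Big[\eta|\xi|^p-pU^\alpha X^{p-1}\xi+g(U^\alpha)X^p\Big]+\int_\cE\Big[\gamma|\beta|^p+\widehat U^\alpha\big(|X-\beta|^p-X^p\big)+\varphi(\widehat U^\alpha)X^p\Big]\dd\nu .
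\]
By \eqref{power}, both brackets are nonnegative. They vanish for $U=Y$ and the strategy \eqref{feedback}.

{\bf Step 2: a lower bound for the cost.} Let $(\xi,\beta)$ be admissible with finite cost, and let $\pi(x)=(x\vee0)\wedge x_0$. By the Meyer--It\^o formula, $\pi(X)$ is the position generated by $\xi\one_{\{0<X_-\le x_0\}}$ and $\pi(X_-)-\pi(X_--\beta)$. This strategy is admissible and costs no more. So we may assume $0\le X\le x_0$.

Apply \eqref{ito} with $U=Y^L$ and $\lambda'=\lambda\wedge L$ on $[0,T]$. The left-hand side is dominated by an integrable random variable. Localizing $M$ and using $X_T=0$, we get
\[
Y^{L,i_0}_0x_0^p\le J(\xi,\beta).
\]
Together with \eqref{infinite}, this proves the last claim of the theorem. If \eqref{KO} holds for all $i$, it gives $J(\xi,\beta)\ge Y^{i_0}_0x_0^p$.

{\bf Step 3: the feedback strategy is admissible and optimal.} Write $v_s$ and $b_s(e)$ for the factors of $X_{s-}$ in \eqref{feedback}. Since $F^\star(1)<\infty$, the coefficient $\eta$ is bounded away from zero, so $v$ is pathwise bounded on $[0,t]$ for $t<T$. By \eqref{bbound} and the integrability of $A[Y]$, we have $\int_0^t\!\int_\cE(1+\widehat Y^\alpha)b\dd\nu\dd s<\infty$. The state equation therefore has the nonnegative, nonincreasing solution
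\[
X_t=x_0\exp\Big(-\int_0^tv_s\dd s\Big)\prod_{s\le t}\Big(1-\int_\cE b_s(e)\,N(\{s\},\de)\Big),\qquad t<T.
\]
Its accumulated cost on $[0,t]$ is finite, because $\eta v^p=Y^\alpha v$ and $\gamma b^p\le p\widehat Y^\alpha b$ a.e.

By Step 1, the left-hand side of \eqref{ito} with $U=Y$ is a nonnegative local martingale on $[0,T)$. It has a finite limit at $T$, and $Y^{\alpha_t}_t\to\infty$, so $X_{T-}=0$. Also $\int_0^T\xi^*\dd s\le x_0$ and $\E\int_0^T\!\int_\cE\beta^*\dd\nu\dd s=\E\int_0^T\!\int_\cE\beta^*\dd N\le x_0$. Hence the strategy is admissible. The supermartingale inequality and monotone convergence give $J(\xi^*,\beta^*)\le Y^{i_0}_0x_0^p$.
\end{proof}

\subsection{The uniqueness theorem}
Let the $\bar F^i$ satisfy \eqref{KO}, and apply the preceding sections to the data $g^i=\bar F^i$, $\varphi=0$, $\lambda=0$. The processes $Y^L$ and $\Ym$ are then deterministic. We write them as $\rho^L(T-t)$ and $\rho(T-t)$. Thus $\rho^L\nearrow\rho$, and $\rho$ is a continuous solution of
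\[
-(\rho^i)'=\bar F^i(\rho^i)-(Q\rho)^i\quad\text{on }(0,T],\qquad\rho^i(0+)=\infty .
\]

\begin{theorem}\label{thm:uniqueness}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let \eqref{KO} hold for every $i$. Then \eqref{BSDE} has exactly one solution. With $\kappa=Ke^{KT}$, it satisfies
\begin{equation}\label{rate}
\kappa^{-1}\rho^i(T-t)\le Y^i_t\le\kappa\rho^i(T-t)+\Lambda^T_t,\qquad t<T,\ i\in\cM .
\end{equation}
\end{theorem}

The following lemma, which adapts the argument of \cite{MV1,MV2}, reduces uniqueness to an estimate up to a constant factor.

\begin{lemma}\label{lem:MV}
Assume \eqref{coercive}. If a solution $Y$ satisfies $Y\le C\Ym$ on $[t_0,T)$ for some constants $C\ge1$ and $t_0<T$, then $Y=\Ym$.
\end{lemma}
\begin{proof}
Let $\varepsilon=1/(2C)$ and $U=(1+\varepsilon)\Ym-\varepsilon Y$. On $[t_0,T)$ we have $U\ge\frac12\Ym$, so $U$ is nonnegative and tends to infinity. Since $\Ym=(U+\varepsilon Y)/(1+\varepsilon)$ and $A$ is convex,
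\[
\mu[U]=(1+\varepsilon)A[\Ym]-\varepsilon A[Y]-\lambda\le A[U]-\lambda .
\]
Proposition \ref{prop:minimal} gives $U\ge\Ym$, that is, $Y\le\Ym$ on $[t_0,T)$. By comparison this extends to $[0,t_0]$. The reverse inequality is also part of Proposition \ref{prop:minimal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniqueness}]
Condition \eqref{coercive} was verified in the proof of Theorem \ref{thm:existence}. By \eqref{convex} and Assumption \ref{ass2}, for all $k\ge K$ and $y\ge0$,
\begin{equation}\label{dilate}
k\bar F^i(y/k)-Ky\le F^i_t(y)\le k^{-1}\bar F^i(ky)+Ky .
\end{equation}
Put $k(s)=Ke^{Ks}$.

{\bf Step 1: the lower bound.} The function $y_t=\rho^L(T-t)/k(T-t)$ satisfies
\[
(y^i)'=k^{-1}\bar F^i(ky^i)+Ky^i-(Qy)^i\ge A^i[y]
\]
by \eqref{dilate}. It is a bounded subsolution, so $y\le\Ym$. Letting $L\to\infty$ gives $\Ym_t\ge\kappa^{-1}\rho(T-t)$.

{\bf Step 2: the upper bound.} For $t<t_1<T$, the function $y_t=k(t_1-t)\rho(t_1-t)$ satisfies
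\[
(y^i)'=k\bar F^i(y^i/k)-Ky^i-(Qy)^i\le A^i[y].
\]
It is a supersolution with zero source, and it tends to infinity at $t_1$. Let $U$ be a subsolution on $[0,T)$ with zero source, of class (D) on compact subintervals. By comparison $U\le y$ on $[0,t_1)$. Letting $t_1\nearrow T$, we get
\begin{equation}\label{upper}
U_t\le\kappa\rho(T-t).
\end{equation}
As in Lemma \ref{lem:upper}, $y+\Lambda^{t_1}$ is a supersolution with source $\lambda$. This gives the upper bound in \eqref{rate} in the same way.

{\bf Step 3: uniqueness.} Let $Y$ be any solution and $U=Y-\Ym\ge0$. The superadditivity in \eqref{convex} yields
\[
\mu[U]=A[Y]-A[\Ym]\ge A[U].
\]
So $U$ is a subsolution with zero source, whatever $\lambda$ is. By \eqref{upper} and Step 1, $Y\le(1+\kappa^2)\Ym$. Lemma \ref{lem:MV} gives $Y=\Ym$.
\end{proof}

\section{The threshold for uniqueness of the BSDE system}\label{sec:threshold}
Assumption \ref{ass2} is not imposed in this section.

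\subsection{Bounded coefficients without regularity}
Fix $0<\eta_\star\le\eta^\star<\infty$ and put $\theta=\eta_\star/\eta^\star$. Let $g\in\cC$ satisfy $\int_1^\infty\mathrm dy/(y+g(y))<\infty$, and set
\[
h(x):=e^{-x}g(e^x).
\]
This function is nondecreasing and tends to infinity. Uniqueness is decided by the ordinary differential equation
\begin{equation}\label{gap}
\delta'(x)=\theta\Big(\frac{h(x+\delta(x))}{h(x)}-1\Big).
\end{equation}

\begin{theorem}\label{thm:threshold}
Suppose that $h$ is positive, convex and $C^1$ on some interval $[x_\star,\infty)$.
\begin{enumerate}
\item Assume that \eqref{gap} has no positive solution on any half-line $[x_1,\infty)$ with $x_1\ge x_\star$. Let $\nu(\cE)<\infty$, let $\lambda$ and $\varphi$ be as in Assumption \ref{ass1}, and let $g^i_t=g/\eta^i_t$ with predictable $\eta^i\in[\eta_\star,\eta^\star]$. Then \eqref{BSDE} has exactly one solution.
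\item Assume that \eqref{gap} has such a solution. Then there is a stopping time $\tau<T$ of $W$ such that, for $\eta_t=\eta^\star\one_{\{t\le\tau\}}+\eta_\star\one_{\{t>\tau\}}$, the scalar equation
\begin{equation}\label{scalar}
\mathrm dY_t=\frac{g(Y_t)}{\eta_t}\dd t+Z_t^\top\mathrm dW_t,\qquad\lim_{t\nearrow T}Y_t=+\infty,
\end{equation}
has a continuum of solutions, each bounded on $[0,t]$ for all $t<T$.
\end{enumerate}
\end{theorem}

Each solution of \eqref{scalar}, repeated $\ell$ times, solves \eqref{BSDE} with $g^i_t=g/\eta_t$, $\lambda=0$ and $\varphi=0$, for any $Q$ and $\nu$. So the condition in part 1 is necessary as well as sufficient for its conclusion.

Both parts of the proof use the following notation. Let $a=1/\eta^\star$. Let $y_\star>0$ be the solution of $y'=g(y)/\eta_\star$ on $(-\infty,T)$ with $y_\star(T-)=\infty$, and let $u=\log y_\star$. Then $u'=h(u)/\eta_\star$. The substitution $d(t)=\delta(u(t))$ turns \eqref{gap} into
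\begin{equation}\label{gapt}
d'=a\big(h(u+d)-h(u)\big),
\end{equation}
and half-lines correspond to intervals $[t_0,T)$.

\begin{proof}[Proof of Theorem \ref{thm:threshold}, part 1]
Condition \eqref{coercive} holds with $F_\star=ag$, so $\Ym$ is a solution. We have $F^i_t(y)\le g(y)/\eta_\star+\nu(\cE)y$ for $y\ge0$. By \eqref{convex}, $e^{-\nu(\cE)(T-t)}y_\star(t-\varepsilon)$ is then a bounded subsolution for each $\varepsilon>0$. With $c_0=\nu(\cE)T$, comparison gives $\Ym\ge e^{u-c_0}$.

Choose $\bar t\in[0,T)$ with $u(\bar t)-c_0\ge x_\star$, and fix $t_0\in[\bar t,T)$. The solution of \eqref{gapt} with $d(t_0)=1$ is nondecreasing. By hypothesis it explodes at some $t_1<T$. Put $k=e^{c_0+d}$. For $x\ge u-c_0$, convexity and monotonicity of $h$ give
\[
h(x+\log k)-h(x)\ge h(u+d)-h(u-c_0)\ge h(u+d)-h(u)=\eta^\star k'/k .
\]
Hence, for $y=e^x\ge e^{u-c_0}$,
\[
k'y+\frac{kg(y)}{\eta^i_t}\le\frac{g(ky)}{\eta^i_t}.
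\]
Also $k\varphi(e,y)\le\varphi(e,ky)$ for all $y\ge0$, and $k\lambda\ge\lambda$. So $k\Ym$ is a supersolution on $[t_0,t_1)$, and it tends to infinity at $t_1$. By comparison, every solution satisfies $Y_{t_0}\le e^{c_0+1}\Ym_{t_0}$. The constant does not depend on $t_0$, so Lemma \ref{lem:MV} applies on $[\bar t,T)$.
\end{proof}

For part 2 we choose $\tau$ so that survival up to time $t$ becomes very unlikely as $t\nearrow T$. All our solutions equal $y_\star$ after $\tau$. They differ in how fast they grow on the event $\{\tau>t\}$.

\begin{proof}[Proof of Theorem \ref{thm:threshold}, part 2]
We use the earlier results with $\ell=1$, $\lambda=0$ and $\nu=0$, so that $\bG$ is the Brownian filtration.

{\bf Step 1: a family of growth rates.} Let $d>0$ solve \eqref{gapt} on $[t_0,T)$, where $t_0\ge0$ and $u(t_0)\ge x_\star$. Put $c=(1-\theta)u'$. Both $u$ and $u+d$ solve
\begin{equation}\label{w}
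w'=ah(w)+c\qquad\text{on }[t_0,T).
\end{equation}
We must have $\theta<1$. Otherwise \eqref{w} is autonomous, and $u+d$ explodes strictly before $u$ does.

For $0\le\varepsilon\le d(t_0)$, let $w_\varepsilon$ solve \eqref{w} with $w_\varepsilon(t_0)=u(t_0)+\varepsilon$. It lies between $w_0=u$ and $u+d$, so it exists on $[t_0,T)$. For $\varepsilon<\varepsilon'$, convexity gives $(w_{\varepsilon'}-w_\varepsilon)'\ge ah'(u)(w_{\varepsilon'}-w_\varepsilon)$. Since $ah'(u)=\theta(\log h(u))'$, we obtain
\begin{equation}\label{separate}
w_{\varepsilon'}(t)-w_\varepsilon(t)\ge(\varepsilon'-\varepsilon)\Big(\frac{h(u(t))}{h(u(t_0))}\Big)^\theta\longrightarrow\infty\qquad\text{as }t\nearrow T.
\end{equation}
The convex function $h$ tends to infinity, so it grows at least linearly. For $\varepsilon>0$ it follows that
\[
I_\varepsilon:=\int_{t_0}^Tc\,e^{u-w_\varepsilon}\dd t\le\int_{u(t_0)}^\infty\exp\Big(-\varepsilon\frac{h(x)^\theta}{h(u(t_0))^\theta}\Big)\dd x<\infty .
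\]

{\bf Step 2: the stopping time.} For $t\in[t_0,T)$ let $B_t=\int_{t_0}^t\sqrt{2c(s)}\dd W^1_s$, and let $\tau$ be the first time at which $|B|=\pi/2$. Since $\int_{t_0}^Tc\dd s=\infty$, we have $\tau<T$ a.s. A standard Brownian motion started in $(-\pi/2,\pi/2)$ stays there for a time $v$ with probability at most $2e^{-v/2}$, by the eigenfunction expansion. Therefore
\begin{equation}\label{survival}
\bP(\tau>s\mid\cG_t)\le2\exp\Big(-\int_t^sc(v)\dd v\Big),\qquad t_0\le t\le s<T.
\end{equation}

{\bf Step 3: construction of a solution.} Fix $\varepsilon\in(0,d(t_0)]$ and write $w=w_\varepsilon$. Let $S_t=e^{w(t)}\cos B_{t\wedge\tau}$. Then $0\le S\le e^w$, and $S=0$ from time $\tau$ on. By It\^o's formula and the monotonicity of $g(y)/y$,
\[
\mu[S]=(w'-c)S=ah(w)S\ge g(S)/\eta .
\]
So $S$ is a subsolution on $[t_0,T)$. The function $y_\star$ is a subsolution on $[0,T)$.

Take $t_0<t_1<t_2<\cdots$ tending to $T$. Let $U^n$ be the bounded process that solves the equation on $[0,t_n]$ with terminal value $S_{t_n}\vee y_\star(t_n)$. By comparison $U^n\ge y_\star$, and $U^n\ge S$ on $[t_0,t_n]$. Another comparison gives $U^{n+1}\ge U^n$ on $[0,t_n]$. By Lemmas \ref{lem:upper} and \ref{lem:limit}, the limit $Y^{(\varepsilon)}$ is bounded on compact subintervals of $[0,T)$ and solves the equation. Since $Y^{(\varepsilon)}\ge y_\star$, it is a solution of \eqref{scalar}. Moreover,
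\begin{equation}\label{below}
Y^{(\varepsilon)}_t\ge e^{w_\varepsilon(t)}\cos B_t\qquad\text{on }\{\tau>t\},\ t\ge t_0 .
\end{equation}
For $s<t_n$, the processes $\one_{\{\tau\le s\}}U^n$ and $\one_{\{\tau\le s\}}y_\star$ solve the equation on $[s,t_n]$ with the same terminal value. They coincide by comparison. By continuity, $U^n_\tau=y_\star(\tau)$ on $\{\tau\le t_n\}$.

{\bf Step 4: a matching upper bound.} Fix $t\in[t_0,t_n)$, work on $\{\tau>t\}$, and put
\[
\sigma=\tau\wedge t_n,\qquad\Gamma_s=\exp\Big(-\int_t^sah(w)\dd v\Big),\qquad\Pi_s=\exp\Big(-\int_t^sah'(w)\dd v\Big)\le1 .
\]
By \eqref{w} and \eqref{survival},
\begin{equation}\label{balance}
\Gamma_se^{w(s)}\,\bP(\tau>s\mid\cG_t)\le2e^{w(t)} .
\end{equation}
The convex function $g$ lies above its tangent at $e^w$, that is, $g(y)\ge(h(w)+h'(w))y-h'(w)e^w$. Applying It\^o's formula to $\Gamma\Pi U^n$ on $[t,\sigma]$, where $1/\eta=a$, we get
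\[
U^n_t\le\E\Big[\int_t^\sigma ah'(w)\,\Pi\,\Gamma e^w\dd s+\Gamma_{t_n}e^{w(t_n)}\one_{\{\tau>t_n\}}+\Gamma_\sigma e^{u(\sigma)}\Bigm|\cG_t\Big].
\]
We have $\int_t^{t_n}ah'(w)\Pi\dd s\le1$. So by \eqref{balance}, each of the first two terms contributes at most $2e^{w(t)}$. For the third term, note that
\[
(\Gamma e^u)'=\big(ah(u)+c-ah(w)\big)\Gamma e^u\le c\,e^{u-w}\,\Gamma e^w .
\]
By \eqref{balance} again,
\[
\E\big[\Gamma_\sigma e^{u(\sigma)}\mid\cG_t\big]=e^{u(t)}+\int_t^{t_n}(\Gamma e^u)'(s)\,\bP(\tau>s\mid\cG_t)\dd s\le(1+2I_\varepsilon)e^{w(t)} .
\]
Letting $n\to\infty$ yields
\begin{equation}\label{above}
Y^{(\varepsilon)}_t\le(5+2I_\varepsilon)\,e^{w_\varepsilon(t)}\qquad\text{on }\{\tau>t\},\ t\ge t_0 .
\end{equation}

{\bf Step 5: the solutions are distinct.} Let $0<\varepsilon<\varepsilon'\le d(t_0)$. By \eqref{separate} there is $t<T$ with $\frac12e^{w_{\varepsilon'}(t)}>(5+2I_\varepsilon)e^{w_\varepsilon(t)}$. The event $\{\tau>t,\ |B_t|\le\pi/3\}$ has positive probability. On it, \eqref{below} and \eqref{above} give $Y^{(\varepsilon')}_t>Y^{(\varepsilon)}_t$.
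\end{proof}

\begin{corollary}\label{cor:log}
Let $g(y)=(1+y)\log^m(1+y)$ for $y\ge0$, with $m>1$. If $\eta^\star/\eta_\star\le m$, the uniqueness conclusion of Theorem \ref{thm:threshold}, part 1, holds. If $\eta^\star/\eta_\star>m$, the non-uniqueness conclusion of part 2 holds.
\end{corollary}
\begin{proof}
Here $h(x)=(1+e^{-x})(x+\log(1+e^{-x}))^m$. Thus $h(x)=x^m(1+O(e^{-x}))$, and $h''(x)=m(m-1)x^{m-2}+O(x^me^{-x})$ is positive for large $x$. For $z=\delta/x$, equation \eqref{gap} becomes
\[
xz'=P(z)+O(e^{-x})(1+z)^m,\qquad P(z):=\theta\big((1+z)^m-1\big)-z,
\]
uniformly in $z\ge0$. The function $P$ is strictly convex, with $P(0)=0$ and $P'(0)=\theta m-1$.

Let $\theta m\ge1$, and suppose that $\delta>0$ solves \eqref{gap} on a half-line. Convexity gives $\delta'\ge\theta(h'/h)\delta$, so $\delta/h^\theta$ is nondecreasing. Since $h(x)^\theta\ge x$ for $x\ge1$, we get $z\ge z_1$ for some $z_1>0$ and all large $x$. On $[z_1,\infty)$ we have $P(z)\ge2c_1(1+z)^m$ for some $c_1>0$. Hence $xz'\ge c_1(1+z)^m$ for large $x$. Then $z$ explodes at a finite $x$, a contradiction.

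Let $\theta m<1$, and choose $z_1>0$ with $P(z_1)<0$. For large $x$ we have $z'<0$ whenever $z=z_1$. A solution started at a large $x_1$ with $0<z(x_1)<z_1$ therefore stays below $z_1$. It stays positive because $\delta$ is nondecreasing. So it exists on $[x_1,\infty)$.
\end{proof}

\subsection{Non-uniqueness in the quadratic dark pool model}
Assumption \ref{ass2} compares $F^i_t$ with dilations of $\bar F^i$. It cannot be replaced by a comparison with multiples of $\bar F^i$, however close to one the factors are.

\begin{proposition}\label{prop:dark}
Consider \eqref{power} with $p=2$, $\ell=1$, $\lambda=0$, $\eta=\infty$, $\cE=(0,\infty)$ and $\nu(\de)=2e\dd e$. Let $\bar F(y)=\int_\cE y^2(\exp(e)+y)^{-1}\nu(\de)$ for $y\ge0$. Then $\bar F$ satisfies \eqref{KO}. For every $\sigma>1$ there is a predictable $\gamma$ such that $\bar F\le F_t\le\sigma^2\bar F$ and \eqref{BSDE} has a continuum of solutions.
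\end{proposition}
\begin{proof}
By \eqref{Fbar} and dominated convergence, $\bar F(y)\sim y\log^2y$, which gives \eqref{KO}. Write $s=T-t$ and fix $k\in(1/\sigma,1)$. Let $\tau$ be the time of the first atom $(t,e)$ of $N$ with $e\le k/s$. Such atoms arrive at rate $k^2/s^2$. So $\tau<T$ a.s., and $\bP(\tau>t)>0$ for all $t<T$. Put
\[
\gamma_t(e)=\exp(e)\one_{\{t\le\tau\}}+\exp(e/\sigma)\one_{\{t>\tau\}} .
\]
Then $F_t=\bar F$ for $t\le\tau$, and $F_t=\sigma^2\bar F$ afterwards. Let $\bar y>0$ solve $\bar y'=\sigma^2\bar F(\bar y)$ with $\bar y(T-)=\infty$. Then $\log\bar y\sim1/(\sigma^2s)$ as $s\to0$.

We look for solutions $Y_t=y(t)\one_{\{t<\tau\}}+\bar y(t)\one_{\{t\ge\tau\}}$ with a deterministic $C^1$ function $y\ge0$ on $[0,T)$. Such a process tends to infinity, and $\Psi_t(e)=(\bar y(t)-y(t))\one_{\{t\le\tau,\,e\le k/s\}}$. It solves the equation if
\begin{equation}\label{darkode}
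y'=\frac{k^2}{s^2}\,y-R_1(t)+R_2(t,y),
\end{equation}
where
\[
R_1=\int_0^{k/s}\frac{\exp(e)\,\bar y}{\exp(e)+\bar y}\,\nu(\de)\le\frac{k^2}{s^2}\,\bar y,\qquad
R_2=\int_{k/s}^\infty\frac{y^2}{\exp(e)+y}\,\nu(\de)\le2\Big(1+\frac ks\Big)\exp\Big(-\frac ks\Big)y^2 .
\]
For $z=y\exp(-k^2/s)$, equation \eqref{darkode} gives $|z'|\le\varpi(t)(1+z^2)$ with
\[
\varpi(t)=\frac{k^2}{s^2}\,\bar y\exp\Big(-\frac{k^2}s\Big)+2\Big(1+\frac ks\Big)\exp\Big(-\frac{k-k^2}s\Big).
\]
Since $\sigma^{-2}<k^2<k$, the function $\varpi$ is bounded. Choose $t_0<T$ with $17\int_{t_0}^T\varpi\dd t<1$. Every solution with $z(t_0)\in[2,3]$ then stays in $[1,4]$ on $[t_0,T)$. It also extends backwards to $[0,t_0]$ as a bounded nonnegative function. Indeed, the right-hand side of \eqref{darkode} is locally Lipschitz in $y$, is at least $-R_1$ for $y\ge0$, and is negative at $y=0$. Different values of $z(t_0)$ give different solutions of \eqref{BSDE}.
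\end{proof}

\section{Conclusion}
When the total absorption in each regime is comparable, up to a dilation, with a deterministic time-independent function, one integral condition per regime decides whether the singular system is solvable, and the solution is then unique. This extends the theorems of \cite{FSX} to convex nonlinearities, infinite activity and closed exchanges. Without comparability, boundedness of the coefficients does not ensure uniqueness. For $(1+y)\log^m(1+y)/\eta$ and finite activity, the largest ratio $\eta^\star/\eta_\star$ that guarantees it is exactly $m$.

\appendix
\section{Proof of Proposition \ref{prop:comparison}}
Let $D=U-Y$, and work on a compact subinterval $[t_0,t]$ of $[t_0,t_1)$. By the Tanaka--Meyer formula \cite[Chapter IV, Theorem 68]{Protter},
\[
\mathrm d(D^i_s)^+=\one_{\{D^i_{s-}>0\}}\dd D^i_s+\int_\cE\one_{\{D^i_{s-}>0\}}\big(\widehat D^i_s(e)\big)^-N(\mathrm ds,\de)+\mathrm dC^i_s .
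\]
The nondecreasing process $C^i$ collects the local time and the jumps from $(-\infty,0]$ into $(0,\infty)$. The middle term defines a finite nondecreasing process. Its jumps are bounded by the absolute jumps of the local martingale part of $D^i$, so it is locally integrable. Compensating it, we find a local martingale $M^i$ with
\begin{equation}\label{tanaka}
\mathrm d(D^i_s)^+=\one_{\{D^i_s>0\}}\Big(\mu^i_s[D]+\int_\cE(\widehat D^i_s)^-\dd\nu\Big)\dd s+\mathrm dC^i_s+\mathrm dM^i_s .
\end{equation}
Since $\varphi$ is nondecreasing and $1$-Lipschitz, $\varphi^i(e,\widehat Y^i)\le\varphi^i(e,\widehat U^i)+(\widehat D^i)^-$. On $\{D^i>0\}$ we also have $g^i(Y^i)\le g^i(U^i)$. On this set, therefore,
\begin{align*}
\mu^i[Y]\le A^i[Y]-\lambda^i&\le A^i[U]-\lambda^i+\int_\cE(\widehat D^i)^-\dd\nu+(QD)^i\\
&\le\mu^i[U]+\int_\cE(\widehat D^i)^-\dd\nu+\sum_{j\ne i}q^{ij}(D^j)^+ .
\end{align*}
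The $\mathrm ds$-coefficient in \eqref{tanaka} is thus at least $-\sum_{j\ne i}q^{ij}(D^j)^+$. With $\bar q=\sum_i\sum_{j\ne i}q^{ij}$, the process $R_s=e^{\bar qs}\sum_i(D^i_s)^+$ is the sum of a local martingale and a nondecreasing process. It is of class (D), so localization shows that $s\mapsto\E[R_s]$ is nondecreasing. By uniform integrability, $\E[R_s]\to0$ as $s\nearrow t_1$. Hence $R=0$. \qed

\end{document}
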